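\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{On expanders in linear codes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Baspin's theorem that the connectivity
graph of a code contains large expanders. It consists of one induction and one
dimension count. For a qubit stabilizer code with parameters $[[n,k,d]]$,
$k\geq 1$, it produces disjoint subgraphs of size at least $d$, total size at
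least $k/2$, and vertex expansion at least $\sqrt{k/(2n)}/\log_2(2n/d)$. For a
binary linear code the same holds without the square root. We also construct
classical and quantum codes of constant rate for which this amount of expansion
is optimal up to a constant factor.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A classical $[n,k,d]$ code is the kernel of a binary matrix $H$ with $n$ columns
and rank $n-k$. The rows of $H$ are its checks, and $d$ is the least weight of a
nonzero vector orthogonal to all of them.

By a quantum code we mean a stabilizer code on qubits, which has a similar
description. Up to phases, the Pauli operators on $n$ qubits form the vector
space $P=(\F_2^2)^n$. Two of them commute exactly when they are orthogonal for
the symplectic form $\langle x,y\rangle=\sum_v (x_{v,1}y_{v,2}+x_{v,2}y_{v,1})$.
The checks of an $[[n,k,d]]$ code span a subspace $\cS\subset\cS^\perp$ of
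dimension $n-k$, and $d$ is the least number of qubits in the support of a
vector of $\cS^\perp\setminus\cS$. For both kinds of code we assume throughout
that $k\geq1$, so that $1\leq d\leq n$.

A choice of checks determines a \emph{connectivity graph} $G=(V,E)$: take the $n$
bits or qubits as vertices, and turn the support of each check into a clique.
Bravyi, Poulin and Terhal \cite{BPT} showed that $k$ and $d$ cannot both be large
when this graph is local in Euclidean space, and bounds for general graphs were
later given in terms of separators \cite{BK,BKnonlocal,BGKL}. Baspin
\cite[Corollary 16]{Baspin} expressed the obstruction in terms of expansion. His
theorem finds subgraphs of $G$ of size at least $d/3$ and total size at least
$k/2$, with edge expansion $\widetilde\Omega(k/n)$ for classical codes and
$\widetilde\Omega(\sqrt{k/n})$ for quantum codes. The tilde hides a factor
$1/\log n$.

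The purpose of this note is to prove that theorem more simply, in the following
form.

\begin{theorem}\label{thm:main}
Let $G$ be a connectivity graph of a classical or quantum code with parameters
$n$, $k\geq1$ and $d$. Put $q=1$ in the classical case, $q=2$ in the quantum
case, and $L=\log_2(2n/d)$. For every $\epsilon>0$ there is a (possibly empty)
family $\{K_i\}_i$ of vertex-disjoint induced subgraphs of $G$, each an
$\epsilon$-vertex-expander, with
\[
|K_i|\geq d,\qquad \sum_i|K_i|\geq k-(\epsilon L)^q\,n .
\]
In particular, the choice $\epsilon=\frac1L\left(\frac{k}{2n}\right)^{1/q}$ gives
$\sum_i|K_i|\geq k/2$.
\end{theorem}

No bound on the weight or number of the checks is needed. Since vertex expansion
implies edge expansion, Theorem~\ref{thm:main} contains Baspin's statement, with
$d$ in place of $d/3$ and $\log(2n/d)$ in place of $\log n$.

In \cite[Proposition 2]{Baspin} it is suggested that the quantum statement might
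hold with no logarithm at all. A separate construction, not needed for
Theorem~\ref{thm:main}, shows that it does not.

\begin{proposition}\label{prop:converse}
There are infinite families of classical codes and of quantum codes, with
$k\in\Omega(n)$ and $d\geq n^{\Omega(1)}$, having bounded-degree connectivity
graphs in which every subgraph on at least $\sqrt d$ vertices has edge expansion
$O(1/\log n)$.
\end{proposition}

Our arguments relate to earlier work as follows.

\begin{enumerate}
\item The only earlier proof known to us is that of \cite{Baspin}, whose
partitioning theorem is reused in \cite[Appendix A]{BW}. It runs three
recursions. The first assembles sparse cuts into a balanced separator (Lemma 6).
The second, ``expansion concentration'', follows nested separators down to a
small set with small boundary (Proposition 8). The third peels off such sets and
regroups them (Lemma 12). The resulting bound on $k$ yields one expander, and for
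the whole family the reader is referred to an adaptation of \cite{BKnonlocal}.

\item We replace these four steps by a single induction, Lemma~\ref{lem:cut}.
Cuts need not be balanced if their cost is charged to the smaller side, and if
the cutting stops whenever it meets an expander, the $K_i$ are just the large
pieces left at the end. This is the standard method of expander decomposition
\cite{GR,KVV,Trevisan}; see \cite{MS} for its history and \cite{LS} for a vertex
version. The method is not ours. What we observe is that, halted at size $d$, it
supplies all the graph theory that the theorem requires.

\item The fact about codes that we use, Lemma~\ref{lem:code}, combines the union
lemma \cite[Lemma 5]{BK} with the dimension bound of \cite{BPT}. It is stated as
Lemma 14 in \cite{Baspin}, and we prove it from the definitions. Partitioning
twice in the quantum case is an idea from \cite{BK}.

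\item Proposition~\ref{prop:converse} uses Tanner codes \cite{Tanner} on the
hypercube. The idea of cutting subgraphs of the hypercube along a coordinate, to
show that expander decomposition has a nearly logarithmic cost, is due to
Moshkovitz and Shapira \cite{MS}.
\end{enumerate}

\subsection{Open Questions}

\begin{enumerate}
\item Proposition~\ref{prop:converse} concerns particular families of constant
rate. For which other ranges of $k$ and $d$ is Theorem~\ref{thm:main} optimal up
to a constant factor?
\item Like \cite{Baspin}, we only use correctable sets whose connected components
have size less than $d$. Is there an equally short argument that exploits larger
components and recovers the bounds of \cite{BGKL}?
\end{enumerate}

\section{A graph partitioning result}

We show that deleting few vertices breaks any graph into pieces that are either
small or expanding. We write $G[W]$ for the subgraph induced by $W$, and $|K|$
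for the number of vertices of a graph $K$.

\begin{definition}
Let $\epsilon>0$. A graph $K$ is an $\epsilon$-vertex-expander if every set $U$
of at most $|K|/2$ vertices has at least $\epsilon|U|$ neighbours outside $U$.
It is an $\epsilon$-edge-expander if at least $\epsilon|U|$ edges leave every
such $U$.
\end{definition}

An $\epsilon$-vertex-expander is connected, and it is an
$\epsilon$-edge-expander. A single vertex satisfies both definitions trivially.

\begin{lemma}\label{lem:cut}
Let $G=(V,E)$ be a graph, let $\epsilon>0$ and $m\geq1$, and put
$\ell(s)=\log_2\max\{1,2s/m\}$. Every $W\subset V$ has a subset $X$ with
\[
|X|\leq\epsilon\,|W|\,\ell(|W|)
\]
such that each connected component of $G[W\setminus X]$ has fewer than $m$
vertices or is an $\epsilon$-vertex-expander.
\end{lemma}

\begin{proof}
We use induction on $|W|$. If $|W|<m$, or if $G[W]$ is an
$\epsilon$-vertex-expander, take $X=\emptyset$. Otherwise there is $U\subset W$
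with $0<|U|\leq|W|/2$ whose set $N$ of neighbours in $W\setminus U$ satisfies
$|N|<\epsilon|U|$. Put $U'=W\setminus(U\cup N)$. Let $X$ be the union of $N$ and
the two sets given by induction for $U$ and $U'$. No edge joins $U$ to $U'$, so
the components of $G[W\setminus X]$ are as required.

Since $|W|\geq m$ and $2|U|\leq|W|$, we have
$\ell(|U|)\leq\log_2(|W|/m)=\ell(|W|)-1$. Hence
\[
|X|\leq\epsilon|U|+\epsilon|U|\bigl(\ell(|W|)-1\bigr)+\epsilon|U'|\,\ell(|W|)
\leq\epsilon\,|W|\,\ell(|W|). \qedhere
\]
\end{proof}

Although we will not need it, the same proof works for edges: delete the edges
between $U$ and $U'=W\setminus U$ in place of $N$. It partitions any $n$-vertex
graph into parts that have size less than $m$ or induce
$\epsilon$-edge-expanders, with at most $\epsilon n\,\ell(n)$ edges between
different parts. This contains the partitioning theorem
\cite[Theorem 13]{Baspin}.

\section{Expansion-based bounds on codes}

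Fix a code with parameters $n,k,d$ and a connectivity graph $G=(V,E)$. Call
$A\subset V$ \emph{fragmented} if every connected component of $G[A]$ has fewer
than $d$ vertices.

\begin{lemma}[After \cite{BPT,BK}]\label{lem:code}
Let $A$ and $B$ be disjoint fragmented sets, possibly empty.
\begin{enumerate}
\item If the code is classical, then $k\leq n-|A|$.
\item If the code is quantum, then $k\leq n-|A|-|B|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be supported in $A$ and orthogonal to all checks. The support of a check
is a clique, so it meets at most one component of $G[A]$. The restriction of $x$
to any one component is therefore also orthogonal to all checks, and it has
weight less than $d$.

In the classical case these restrictions vanish, so $x=0$. Thus the columns of
$H$ indexed by $A$ are independent, and $|A|\leq n-k$.

In the quantum case these restrictions lie in $\cS$, so $x\in\cS$. Write $P_A$
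for the space of vectors supported in $A$, put $\cS_A=P_A\cap\cS$, and define
$\cS_B$ likewise. We have shown that $\cS_A=P_A\cap\cS^\perp$. Extend a basis of
$\cS_B$ to a basis of $\cS$ by adding $n-k-\dim\cS_B$ vectors. As $A$ and $B$ are
disjoint, all of $P_A$ is orthogonal to $\cS_B$. So $\cS_A$ is cut out of $P_A$
by one linear equation for each added vector, and
\[
\dim\cS_A\geq 2|A|-(n-k)+\dim\cS_B .
\]
Adding the same inequality with $A$ and $B$ exchanged gives $|A|+|B|\leq n-k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemma~\ref{lem:cut} with $m=d$, so that $\ell(s)\leq L$ for all
$s\leq n$. Applied to $V$, it gives a set $X$ with $|X|\leq\epsilon Ln$. Take as
the $K_i$ the components of $G[V\setminus X]$ with at least $d$ vertices; they
are $\epsilon$-vertex-expanders. The other components form a fragmented set $A$.
For a classical code, Lemma~\ref{lem:code} gives
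\[
k\leq n-|A|=\sum_i|K_i|+|X|\leq\sum_i|K_i|+\epsilon Ln .
\]

For a quantum code, apply Lemma~\ref{lem:cut} once more, to $X$. It gives
$Y\subset X$ with $|Y|\leq\epsilon L|X|\leq(\epsilon L)^2n$. Add to the family
$\{K_i\}_i$ the components of $G[X\setminus Y]$ with at least $d$ vertices. The
other components form a fragmented set $B$. Now $A$, $B$, $Y$ and the $K_i$
partition $V$, so Lemma~\ref{lem:code} gives
\[
k\leq n-|A|-|B|=\sum_i|K_i|+|Y|\leq\sum_i|K_i|+(\epsilon L)^2n . \qedhere
\]
\end{proof}

The bound for graphs without large expanders \cite[Theorem 15]{Baspin} is a
special case.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that no induced subgraph of $G$
on at least $m$ vertices is an $\epsilon$-edge-expander. Then $d<m$ or
$k\leq(\epsilon L)^qn$.
\end{corollary}

\begin{proof}
If $d\geq m$, the family given by Theorem~\ref{thm:main} must be empty.
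\end{proof}

\section{Converse to the expansion-based bounds at constant rate}

It remains to see that the logarithm cannot be removed. Recall that the Tanner
graph of a code joins each check to the bits or qubits in its support. We use
two published results, in this section only.

\begin{lemma}[Gallager \cite{Gallager}]\label{lem:gallager}
There are constants $w$ and $\delta\in(0,1)$ such that, for infinitely many $r$,
some binary matrix $H_0$ with $r$ columns, at most $r/4$ rows, and at most $w$
ones in each row and column has a kernel of distance at least $\delta r$.
\end{lemma}

\begin{lemma}[Tillich and Z\'emor \cite{TZ}]\label{lem:product}
Let $T$ be the Tanner graph of a classical $[n,k,d]$ code with linearly
independent checks. Then the Cartesian product $T\mathbin{\square}T$ is the
Tanner graph of an $[[n^2+(n-k)^2,k^2,d]]$ quantum code.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
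\emph{The codes.} Take a large $r$ and a matrix $H_0$ from
Lemma~\ref{lem:gallager}. Place a bit on each of the $n=r2^{r-1}$ edges of the
hypercube $\{0,1\}^r$. At each vertex, impose the checks $H_0$ on the $r$ incident
edges, and then keep only a maximal independent subset of all these checks.
There are at most $2^rr/4=n/2$ checks, so $k\geq n/2$.

A nonempty subgraph of the hypercube with minimum degree at least $t$ has at
least $2^t$ vertices. This follows by induction on $t$, since a nonconstant
coordinate splits it into two subgraphs of minimum degree at least $t-1$. The
support of a nonzero codeword is the edge set of a subgraph of minimum degree at
least $\delta r\geq2$, which has at least as many edges as vertices. Hence
$d\geq2^{\delta r}$.

This is our classical code, and Lemma~\ref{lem:product} turns it into our quantum
code. Both have length $2^{\Theta(r)}$, rate bounded below by a constant, and
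distance at least $2^{\delta r}$. Their connectivity graphs have degree at most
some $\Delta$ depending only on $w$.

\emph{A labelling.} Label each check of the classical code by its vertex of the
hypercube, and each bit by one endpoint of its edge. Each label is used at most
$2r$ times, and labels of neighbours in the Tanner graph $T$ differ in at most
one coordinate. Label $T\mathbin{\square}T$ by concatenating labels, and in the
classical case append $r$ zeros. For either code this gives a map
$f:V\to\{0,1\}^{2r}$ on the connectivity graph that takes each value at most
$4r^2$ times. The ends of an edge have a common neighbour in the Tanner graph, so
their labels differ in at most two coordinates.

\emph{A sparse cut.} Let $K$ be a subgraph with
$|K|\geq\sqrt d\geq2^{\delta r/2}$, and let $v$ be a uniformly random vertex of
$K$. By subadditivity of Shannon entropy, for large $r$,
\[
\sum_{j=1}^{2r}\Ent(f_j(v))\geq\Ent(f(v))\geq\log_2\frac{|K|}{4r^2}
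\geq\frac{\delta r}{3}.
\]
The terms smaller than $\delta/12$ contribute at most $\delta r/6$ to the sum,
and no term exceeds $1$. So at least $\delta r/6$ coordinates have entropy at
least $\delta/12$. Each of them splits $K$ into two parts of size at least
$p|K|$, where $p\in(0,1/2)$ is the number with binary entropy $\delta/12$. The
graph $K$ has at most $\Delta|K|/2$ edges, each cut by at most two coordinates.
One of these splits therefore cuts at most $6\Delta|K|/(\delta r)$ edges. Its
smaller side shows that the edge expansion of $K$ is at most
$6\Delta/(\delta pr)$, which is $O(1/\log n)$ for both codes.
\end{proof}

For these codes Theorem~\ref{thm:main} gives subgraphs of size at least $d$ and
expansion $\Omega(1/\log n)$. This is optimal up to a constant factor, even if
one only asks for edge expansion in a single subgraph of size $\Omega(d)$.

\end{document}
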